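# Two-Sided Error Bounds for Distributionally Robust Coreset Selection under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is often chosen before its deployment environment is known. Distributionally robust coreset selection (DRCS; Tanaka et al., 2025) therefore scores a coreset by the worst validation error of the model retrained on it, over a ball of instance weights. The known upper bound on this score has no accuracy guarantee, and we show that it can equal 1 while the score is arbitrarily close to 0. Under the same convexity assumptions, we give a bound that is never larger and is accurate from both sides. It lies between the worst-case error and the worst-case error at margin $\epsilon R_0$, where $R_0$ is an a priori bound on the parameter change. It uses $2^{O(1/\epsilon^2)}$ retrainings, regardless of sample size and dimension, and it needs no smoothness. This exponent is optimal under the Exponential Time Hypothesis. We also obtain a polynomial-time approximation scheme for the selection problem itself.

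## 1 Introduction

Coreset selection replaces a training set by a small subset on which a model can later be retrained. Under covariate shift, retraining uses importance weights that depend on the deployment environment. If that environment is unknown at selection time, the subset has to perform well for a whole range of weights.

Tanaka et al. (2025) formulated this requirement as the DRCS problem. Their main theorem encloses every retrained parameter in one ball, whose radius comes from a duality gap. Any validation instance that some point of the ball misclassifies is counted as an error. This loses accuracy in two ways. The ball can be much larger than the set of attainable parameters, and errors are added up even if no single weight vector produces them together.

We control both losses by covering the attainable parameters with small balls centered at attainable parameters. A grid over the weights would have size exponential in the coreset size, and a grid over the parameters would have size exponential in the dimension. We instead build the cover adaptively from the leading singular vectors of a subgradient matrix. Its size depends only on the required accuracy.

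### 1.1 Contribution

- We give a two-sided bound on the worst-case validation error for every convex loss and strongly convex regularizer. It becomes exact at a finite level of the construction (Theorem 3.3).
- We show that it can be exact, at polynomial cost, when every bound that treats validation instances separately is trivial (Proposition 3.4).
- We prove that its cost is optimal up to the constant in the exponent, for logistic regression and for the SVM (Theorem 3.5).
- We solve the DRCS selection problem to any fixed margin tolerance in expected polynomial time (Theorem 3.6).

## 2 Problem Settings

### 2.1 Preliminaries and Notations

Let $(x_i,y_i)_{i\in[n]}$ be training instances and $(x'_j,y'_j)_{j\in[n']}$ validation instances, with labels in $\{\pm1\}$. For a feature map $\phi$ into $\mathbb R^k$, put $z_i=y_i\phi(x_i)$ and $z'_j=y'_j\phi(x'_j)$. The loss of a parameter $\beta$ on instance $i$ is written $\ell_i(z_i^\top\beta)$. Unmarked norms are Euclidean.

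A coreset is a vector $v\in\{0,1\}^n$ with $\|v\|_1=m$. The training and validation weights range over

$$
\mathcal W=\{w\ge0:\|w-\mathbf 1_n\|\le S\},\qquad
\mathcal W'=\{w'\ge0:\|w'-\mathbf 1_{n'}\|\le Q,\ \mathbf 1^\top w'=n'\},
$$

where $0<S<\sqrt m$. The sum constraint on $w'$ is the one imposed in the proof of Tanaka et al. Retraining returns the minimizer $\beta^*_{v,w}$ of

$$
P_{v,w}(\beta)=\frac1{v^\top w}\sum_{i\in[n]}v_iw_i\,\ell_i(z_i^\top\beta)+\rho(\beta).
$$

We call $\mathcal R(v)=\{\beta^*_{v,w}:w\in\mathcal W\}$ the *attainable set*.

### 2.2 Applicable Class of Problems

Each $\ell_i:\mathbb R\to\mathbb R$ is convex, and $\rho:\mathbb R^k\to\mathbb R$ is $\mu$-strongly convex. Let $B$ bound $|\alpha|\,\|z_i\|$ for all $i$ in the coreset, $\beta\in\mathcal R(v)$ and $\alpha\in\partial\ell_i(z_i^\top\beta)$. A finite $B$ exists because $\mathcal R(v)$ is compact (Lemma A.1). Put

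$$
R_0=\frac{2BS}{\mu(\sqrt m-S)}.
$$

By the same lemma, no admissible shift moves the parameter farther than $R_0$ from $\beta^*_{v,\mathbf 1}$.

### 2.3 DRCS Problems

If $s$ validation instances are misclassified, the largest weighted error over $\mathcal W'$ is

$$
\Psi(s)=\min\Big\{1,\ \frac{s+Q\sqrt{s(n'-s)/n'}}{n'}\Big\}.
$$

Indeed, we may average the weights within the misclassified instances and within the others. For $0<s<n'$, moving mass $\Delta\le n'-s$ between these groups costs squared distance $\Delta^2n'/(s(n'-s))$. The function $\Psi$ is nondecreasing, since weights are nonnegative.

For a margin $\gamma\ge0$, define

$$
N_\gamma(\beta)=\#\{j:z_j'^\top\beta\le\gamma\|z'_j\|\},\qquad
\mathrm{WrVaEr}_\gamma(v)=\max_{\beta\in\mathcal R(v)}\Psi(N_\gamma(\beta)).
$$

The worst-case validation error is $\mathrm{WrVaEr}=\mathrm{WrVaEr}_0$, with ties counted as errors. The DRCS problem asks to minimize it over coresets of size $m$.

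Call $\zeta\in\{0,1\}^{n'}$ *safe* if $\zeta_j=1$ implies $z_j'^\top\beta>0$ for all $\beta\in\mathcal R(v)$. Every safe vector gives a *pointwise bound*

$$
\mathrm{WrVaEr}(v)\le\Psi(n'-\mathbf 1^\top\zeta).\tag{1}
$$

The main theorem of Tanaka et al. is (1), without the truncation at 1, for

$$
\zeta_j=I\Big\{z_j'^\top\beta^*_{\mathbf 1,\mathbf 1}>\|z'_j\|\sqrt{\tfrac2\mu\max_{w\in\mathcal W}\mathrm{DG}(v,w)}\Big\}.\tag{2}
$$

Here $\mathrm{DG}(v,w)$ is the duality gap of $P_{v,w}$ at the primal and dual solutions for the full unweighted data.

### 2.4 Working Examples

Logistic regression has $\ell_i(t)=\log(1+e^{-t})$, and the SVM has $\ell_i(t)=(1-t)_+$. For both we use $\rho=\frac\lambda2\|\cdot\|^2$, $\mu=\lambda$ and $B=\max_i\|z_i\|$.

## 3 Proposed Method

### 3.1 Two-Sided Bound for the Worst-case Error

#### 3.1.1 Main Theorem

Fix $v$ and index its instances by $[m]$. Their weights range over

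$$
\mathcal W_v=\{u\in\mathbb R^m:u\ge0,\ \|u-\mathbf 1_m\|\le S\}.
$$

On this set, $\mathbf 1^\top u\ge M:=m-S\sqrt m>0$. Write $\beta_u$ for the parameter trained with weights $u$.

**Definition 3.1 (Subgradient matrix).** By optimality of $\beta_u$, there are $\alpha_i\in-\partial\ell_i(z_i^\top\beta_u)$ such that $h=\sum_iu_i\alpha_iz_i/\mathbf 1^\top u$ belongs to $\partial\rho(\beta_u)$. Fix such a choice, and let $G_u\in\mathbb R^{m\times k}$ have rows $h-\alpha_iz_i$. Let $e_1(u),\dots,e_m(u)$ be orthonormal eigenvectors of $G_uG_u^\top$, with eigenvalues $\sigma_1^2(u)\ge\dots\ge\sigma_m^2(u)$. Put $\sigma_j(u)=0$ for $j>m$.

**Definition 3.2 (Search tree).** Let $T\ge1$ be an integer and $\eta=S/\sqrt{2T}$. A node is a pair $(u,b)$ of a weight vector and an integer budget. The root is $(\mathbf 1_m,2T)$. For every $t\in\{1,\dots,b\}$ and every $a\in\mathbb Z^{\min(t,m)}$ with $\|a\|_1\le t$, the node $(u,b)$ has the child

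$$
\Big(\Pi\big(u+\eta\textstyle\sum_ja_je_j(u)\big),\ b-t\Big),
$$

where $\Pi$ is the projection onto $\mathcal W_v$. The radius of the node is

$$
r_u=\frac S{\mu M}\sqrt{\frac1T\sum_{j\le T}\sigma_j^2(u)}.\tag{3}
$$

Given a safe vector $\zeta$, such as (2) or $\zeta=0$, we take maxima over all nodes and set

$$
\mathrm{LB}_T(v)=\max_u\Psi(N_0(\beta_u)),\qquad
\mathrm{UB}_T(v)=\max_u\Psi\big(\#\{j:\zeta_j=0,\ z_j'^\top\beta_u\le r_u\|z'_j\|\}\big).
$$

**Theorem 3.3.** *Under the assumptions of Section 2.2, the following hold for every coreset $v$ and every $T\ge1$.*

1. *The tree has at most $169^T$ nodes, and every radius satisfies $r_u\le R_0/\sqrt T$. The balls with centers $\beta_u$ and radii $r_u$ cover $\mathcal R(v)$.*
2. *We have*
$$
\mathrm{LB}_T(v)\le\mathrm{WrVaEr}(v)\le\mathrm{UB}_T(v)\le\min\Big\{\Psi(n'-\mathbf 1^\top\zeta),\ \mathrm{WrVaEr}_{R_0/\sqrt T}(v)\Big\}.
$$
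3. *For all sufficiently large $T$, $\mathrm{UB}_T(v)=\mathrm{WrVaEr}(v)$.*

The first term in the minimum is the earlier bound, which we retain by construction. The second term is the new guarantee. It says that a single admissible shift makes all the counted instances wrong, or nearly wrong, at once.

Formula (3) shows how the two results are related. For $L_2$ regularization and $v=\mathbf 1_n$, the Fenchel–Young equality gives

$$
\mathrm{DG}(v,w)=\frac{\|G_{\mathbf 1}^\top w\|^2}{2\lambda(\mathbf 1^\top w)^2}.
$$

For $S\le1$, the radius in (2) therefore lies between $S\sigma_1/(\lambda m)$ and $S\sigma_1/(\lambda M)$. Theorem 3.3 replaces the largest singular value by the root mean square of the $T$ largest, evaluated at each node.

Each node costs one training, one eigendecomposition and one projection. With $L_2$ regularization these need only the kernel matrix. The proof also applies to any closed convex subset of $\mathcal W_v$ that contains $\mathbf 1_m$. Appendix B.5 treats finite precision.

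#### 3.1.2 Proof Sketch

1. Strong convexity bounds $\|\beta_w-\beta_u\|$ by a multiple of $\|G_u^\top(w-u)\|$. Only subgradients at the known point $\beta_u$ enter, so smoothness is unnecessary.
2. If this bound exceeds $r_u$, then $w-u$ has a large component in some leading eigenspace.
3. Rounding that component identifies a child whose squared distance to $w$ is smaller by at least $t\eta^2$. There are at most $6^t$ children of cost $t$.
4. The squared distance starts at no more than $2T\eta^2$, so the budget suffices to reach a ball containing $\beta_w$.

Appendix B.1 gives the full proof.

### 3.2 Tightness of the Bound

**Proposition 3.4.** *Let $S=1$.*

1. *For both working examples and every $p\ge2$, there is an instance with $n'=p$ on which every pointwise bound equals $1$, whereas*
$$
\mathrm{WrVaEr}(v)=\mathrm{UB}_T(v)=\Psi(1)\le(1+Q)/p
$$
*for some $T=O(\log p)$.*
2. *For every $T\ge36$, there is an SVM instance whose attainable set cannot be covered by fewer than $2^{\lfloor T/36\rfloor}$ balls of radius $R_0/\sqrt T$.*

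Thus no refinement of the test (2), not even an exact test for each instance, achieves the guarantee of Theorem 3.3. The next result shows that methods other than covering are no faster.

Call a number $U$ *$\epsilon$-accurate* if $\mathrm{WrVaEr}(v)\le U\le\mathrm{WrVaEr}_{\epsilon R_0}(v)$. Let $L$ be the bit length of the input. For the working examples, Theorem 3.3 computes such a number in time $2^{O(1/\epsilon^2)}\mathrm{poly}(L)$.

**Theorem 3.5.** *Assume the Exponential Time Hypothesis (ETH), and let $S=1$ and $Q=0$. No algorithm computes an $\epsilon$-accurate number in time $2^{o(1/\epsilon^2)}\mathrm{poly}(L)$. No polynomial-time algorithm does so for $\epsilon=o(1/\sqrt{\log L})$. Both statements hold for logistic regression, and they hold for the SVM even with one validation instance.*

Under ETH, the best margin achievable in polynomial time is therefore of order $R_0/\sqrt{\log L}$. It is attained with $T=\lceil\log L\rceil$.

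### 3.3 Coreset Selection Based on the Bound

Tanaka et al. minimize their bound by greedy heuristics. A two-sided bound lets us compete with the best coreset for the true objective.

**Theorem 3.6.** *Suppose that $\rho=\frac\lambda2\|\cdot\|^2$, that every $\ell_i$ is $L_0$-Lipschitz, and that $S\le\sqrt m/2$. Put $B=L_0\max_i\|z_i\|$, and let $\epsilon\in(0,1]$. There is a randomized algorithm that always returns a coreset $\hat v$ of size $m$ and a number $U$ with*

$$
\mathrm{WrVaEr}(\hat v)\le U\le\min_{\|v\|_1=m}\mathrm{WrVaEr}_{\epsilon B/\lambda}(v).
$$

*Its expected cost is $(2n)^{O(\epsilon^{-8})}\mathrm{poly}(n',k)$ arithmetic operations, loss evaluations and node computations.*

The exponent does not depend on $m$. The algorithm guesses a small sample of the optimal coreset, completes it by a linear program, and compares the resulting candidates through $\mathrm{UB}_T$ (Appendix B.4).

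## 4 Related Works and Limitations

### 4.1 Related Works

**Bounds for retrained models.** The closest work is Tanaka et al. (2025), which builds on the parameter bounds of Okumura et al. (2015) and Hanada et al. (2023). Hanada et al. (2026) apply duality gaps to robust feature selection. These methods work from one reference solution and give one-sided guarantees. Shibagaki et al. (2015) combine bounds from many reference solutions along a one-dimensional regularization path. Cheng et al. (2026) study local weight shifts through influence expansions.

**Auditing and collective certification.** Moitra and Rohatgi (2022) audit least squares under reweighting, with exponents that depend on the dimension. Schuchardt et al. (2021) stress that one perturbation must account for all certified predictions together. Sabanayagam et al. (2024) compute exact collective certificates against label flips by integer programming. We know of no earlier dimension-free, two-sided guarantee for the DRCS objective.

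**Coreset selection.** Borsos et al. (2020) and Killamsetty et al. (2021) select data by greedy bilevel optimization. Sampling bounds such as those of Alishahi et al. (2026) approximate the full training objective. Theorem 3.6 instead compares with the best subset of a prescribed size.

**Techniques.** Tolerance in the margin follows Ben-David and Simon (2000). Diakonikolas et al. (2019) introduced the staged guessing of a vector in the leading eigenspaces of a matrix that depends on the current guess, to learn halfspaces in time $2^{\tilde O(1/\gamma^2)}$ for constant approximation factors. Our tree adapts that idea and its prefix-sum argument to instance weights. Here the projections keep every node attainable, and integer steps avoid a logarithm in the exponent. Our logistic reduction adapts their clique constraints. The sample-and-complete scheme of Theorem 3.6 follows Arora et al. (1999), and it uses a $\chi^2$ duality of the kind studied by Duchi and Namkoong (2021).

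### 4.2 Limitations

Our bound requires retraining, whereas (2) does not. The constants are large, and we report no experiments. The guarantees concern validation error and have a tolerance in the margin, so they are weaker when many instances lie near the decision boundary. In Theorem 3.6 that tolerance is measured against $B/\lambda$ rather than $R_0$, and we do not claim that the exponent $8$ is optimal.

## 5 Conclusions

The worst-case validation error of a coreset can be bounded from both sides with a number of retrainings that depends only on the accuracy. Under ETH this dependence is optimal. The bound also yields an approximation scheme for DRCS, whose best possible exponent remains open.

## A Proofs of General Lemmas

**Lemma A.1.** *For $u,w\in\mathcal W_v$,*

$$
\|\beta_w-\beta_u\|\le\frac{\|G_u^\top(w-u)\|}{\mu M}.
$$

*Consequently $\mathcal R(v)$ is compact. Moreover, $\|G_u\|_F\le2B\sqrt m$.*

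*Proof.* Row $i$ of $G_u$ is a subgradient of $\ell_i(z_i^\top\cdot)+\rho$ at $\beta_u$, and $G_u^\top u=0$. Since $w\ge0$, the vector $g=G_u^\top(w-u)/\mathbf 1^\top w$ is a subgradient at $\beta_u$ of the objective with weights $w$. Zero is a subgradient of that objective at $\beta_w$. Strong convexity gives

$$
\mu\|\beta_u-\beta_w\|^2\le g^\top(\beta_u-\beta_w),
$$

which proves the inequality. Hence $w\mapsto\beta_w$ is continuous and has a compact image. Finally, $h$ is a convex combination of vectors of norm at most $B$, so each row has norm at most $2B$. ∎

**Lemma A.2.** *Let $p\ge2$, $\tau\in(0,1]$ and $D\ge8\tau^{-2}\ln p$. One can construct in polynomial time $p$ vectors in $\{\pm D^{-1/2}\}^D$ whose pairwise inner products have absolute value at most $\tau$.*

*Proof.* We use the method of conditional expectations. For uniform independent signs $s_{il}$, the multilinear expression

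$$
\sum_{i<j}\sum_{\pm}\prod_{l\le D}\Big(1\pm\frac\tau2s_{il}s_{jl}\Big)
$$

has mean less than $p^2$. Fix the signs one at a time without increasing its conditional mean. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, a pair with $|\sum_ls_{il}s_{jl}|>\tau D$ would contribute more than $e^{\tau^2D/4}\ge p^2$. So no such pair exists. ∎

In the constructions below, $S=1$ and $v=\mathbf 1_n$. Adding unselected instances with $z=0$ changes nothing. We specify instances by their signed features and write $\iota_l$ for standard basis vectors.

**Lemma A.3.** *Suppose the training set contains $D$ disjoint blocks of $J^2$ instances, with $J$ even. Give sign $s_i=1$ to half of each block and $s_i=-1$ to the rest. Put*

$$
\xi_l(w)=\frac{\sum_{i\in\text{block }l}s_iw_i}{\mathbf 1^\top w},\qquad\varrho=\frac Jm.
$$

*Then $\{\xi(w):w\in\mathcal W\}$ contains the centered ball of radius $\varrho$ and lies in the centered ball of radius $\varrho/(1-m^{-1/2})$.*

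*Proof.* For $\|x\|\le1$, set $w_i=1+s_ix_l/J$ on block $l$ and $w_i=1$ elsewhere. Then $w\in\mathcal W$ and $\xi(w)=\varrho x$. The outer bound follows from Cauchy–Schwarz in each block and $\mathbf 1^\top w\ge m-\sqrt m$. ∎

**Lemma A.4.** *Let the training set consist of these blocks, with $z_i=(1,s_i\iota_l)$ on block $l$. Let $J\ge100$ and $\lambda>2$. Put $c=1$ for the SVM and $c=2$ for logistic regression, and write $\hat\beta=c\lambda\beta_w$. Then*

$$
\|\hat\beta-(1,\xi(w))\|\le\sqrt2/\lambda,\qquad\lambda R_0\le3\varrho\sqrt D.
$$

*For the SVM, $\hat\beta=(1,\xi(w))$ exactly.*

*Proof.* Optimality gives $\lambda\beta_w=\sum_iw_i\alpha_iz_i/\mathbf 1^\top w$ with $\alpha_i\in[0,1]$. Thus $|z_i^\top\beta_w|\le2/\lambda<1$. For the SVM this forces $\alpha_i=1$. For logistic regression it gives $|\alpha_i-\frac12|\le1/(2\lambda)$. The first inequality follows. For the second, $m=DJ^2\ge10^4$, so $\lambda R_0=2\sqrt2/(\sqrt m-1)\le3/\sqrt m=3\varrho\sqrt D$. ∎

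## B Proofs of Section 3

### B.1 Proof of Theorem 3.3

**Size and radii.** Since $\sum_{a\in\mathbb Z^t}2^{-\|a\|_1}=3^t$, at most $6^t$ vectors in $\mathbb Z^t$ have $\|a\|_1\le t$. By induction, a subtree with budget $b$ has at most $13^b$ nodes. This is clear for $b=0$, and for $b\ge1$,

$$
1+\sum_{t=1}^b6^t13^{b-t}\le1+\tfrac67\,13^b\le13^b.
$$

The root has budget $2T$, which gives $169^T$. The bound $r_u\le R_0/\sqrt T$ follows from $\sum_j\sigma_j^2(u)\le4B^2m$.

**Covering.** Fix $w\in\mathcal W_v$. Call a node $(u,b)$ *valid* if $\|w-u\|^2\le b\eta^2$. The root is valid. Choose a valid node with the smallest budget, and put $d_j=e_j(u)^\top(w-u)/\eta$. Then $\|d\|^2\le b\le2T$. We claim that

$$
\sum_{j\le r}d_j^2\le2r\qquad\text{for all }r\in[m].\tag{4}
$$

Suppose that (4) fails for some $r$. For $j\le r$, let $a_j$ be $d_j$ rounded toward zero, and put

$$
\Delta=\sum_{j\le r}\big(d_j^2-(d_j-a_j)^2\big).
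$$

Each summand is at least $d_j^2-1$, so $\Delta>r$. Each summand is also at least $a_j^2\ge|a_j|$, so $\Delta\ge\|a\|_1$. The integer $t=\max(r,\|a\|_1)$ therefore satisfies $1\le t\le\Delta\le\|d\|^2\le b$.

After padding with zeros, $a$ defines a child $(u',b-t)$. Projection onto $\mathcal W_v$ does not increase the distance to $w$, so

$$
\|w-u'\|^2\le\eta^2(\|d\|^2-\Delta)\le(b-t)\eta^2.
$$

This child is valid and has a smaller budget, a contradiction. Hence (4) holds.

Together with $\|d\|^2\le2T$, (4) gives $\sum_{j\le r}d_j^2\le2\min(r,T)$. Summation by parts yields

$$
\|G_u^\top(w-u)\|^2
=\eta^2\sum_{r=1}^m(\sigma_r^2-\sigma_{r+1}^2)\sum_{j\le r}d_j^2
\le2\eta^2\sum_{j\le T}\sigma_j^2
=\frac{S^2}T\sum_{j\le T}\sigma_j^2.
$$

By Lemma A.1, $\|\beta_w-\beta_u\|\le r_u$. This proves part 1.

**Error bounds.** Suppose that $\beta_w$ lies in the ball of node $u$ and misclassifies instance $j$. Then $\zeta_j=0$ and $z_j'^\top\beta_u\le r_u\|z'_j\|$. Thus $\mathrm{WrVaEr}\le\mathrm{UB}_T$.

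Every $\beta_u$ is attainable, which gives $\mathrm{LB}_T\le\mathrm{WrVaEr}$. The count at node $u$ is at most $n'-\mathbf 1^\top\zeta$, and it is also at most $N_{R_0/\sqrt T}(\beta_u)$. This proves part 2.

**Exactness.** Let $s^*=\max_{\mathcal R(v)}N_0$. Suppose that $N_{\gamma_l}(\beta_l)>s^*$ for some $\gamma_l\to0$ and $\beta_l\in\mathcal R(v)$. Along a subsequence, the counted instances are the same and $\beta_l$ converges in $\mathcal R(v)$. The limit has $N_0>s^*$, which is impossible. Hence $\mathrm{WrVaEr}_\gamma=\mathrm{WrVaEr}$ for small $\gamma$, and part 3 follows from part 2. ∎

### B.2 Proof of Proposition 3.4

For part 1, take vectors $a_1,\dots,a_p$ from Lemma A.2 with $\tau=1/10$ and $D=\lceil800\ln p\rceil$. Use Lemma A.4 with $J=100$ and $\lambda=100/\varrho$, so that $\|\hat\beta-(1,\xi)\|\le0.015\varrho$. Let $z'_j=(0.9\varrho,-a_j)$, which has norm at most $1.01$.

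Choosing $\xi=\varrho a_j$ misclassifies instance $j$. So the only safe vector is $\zeta=0$, and every pointwise bound equals $1$.

Take $T=10^4D$, so that $c\lambda R_0/\sqrt T\le0.06\varrho$. If instance $j$ is counted by $N_{R_0/\sqrt T}(\beta_w)$, then

$$
0.9\varrho-a_j^\top\xi\le1.01\,(0.06+0.015)\varrho<0.1\varrho.
$$

Two counted instances $j\ne j'$ would give

$$
1.6\varrho<(a_j+a_{j'})^\top\xi\le\sqrt{2.2}\,\varrho/0.99<1.5\varrho,
$$

a contradiction. Hence $\mathrm{WrVaEr}=\mathrm{WrVaEr}_{R_0/\sqrt T}=\Psi(1)$, and Theorem 3.3 applies.

For part 2, use the SVM in Lemma A.4 with $D=\lfloor T/36\rfloor$. The attainable set contains a $D$-dimensional ball of radius $\varrho/\lambda$, while $R_0/\sqrt T\le\varrho/(2\lambda)$. Comparing $D$-dimensional volumes shows that $2^D$ balls are needed. ∎

### B.3 Proof of Theorem 3.5

ETH and the sparsification lemma give a constant $c_0>0$ such that 3-SAT with $N$ clauses cannot be decided in time $O(2^{c_0N})$ (Impagliazzo et al., 2001).

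Fix an integer $q\ge4$, and split the clauses into $q$ groups of at most $\lceil N/q\rceil$ clauses. A *vertex* of a group is an assignment to that group's variables that satisfies its clauses. There are at most $p:=q2^{3\lceil N/q\rceil}$ vertices. Two vertices are *compatible* if they belong to different groups and agree on shared variables. The formula is satisfiable exactly when there are $q$ pairwise compatible vertices.

We construct instances with $p\le L=O_q(p^5)$ and $\epsilon^{-2}=\Theta_q(\log p)$, on which any $\epsilon$-accurate number decides satisfiability. Either algorithm excluded by the theorem would then decide it in time $O_q(p^C)$, with $C$ independent of $q$. For large $q$, this contradicts ETH.

In both constructions $J=100p^2$. Each vertex $\pi$ receives a vector $a_\pi$ from Lemma A.2. We take $D$ to be the smallest admissible perfect square, so that all data are rational.

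**Logistic regression.** Take $\tau=1/(10q)$ and the training set of Lemma A.4. Put

$$
\theta=\varrho/q,\qquad\lambda=100/\theta,\qquad\epsilon=1/(150q\sqrt D).
$$

The validation set contains

- $z'_\pi=(0.8\theta,-a_\pi)$ for each vertex, and
- $z'_{\pi\pi'}=(-1.3\theta,a_\pi+a_{\pi'})$ for each of the $E$ incompatible pairs of distinct vertices.

Their norms are at most $2$ and $3$, respectively.

Suppose $I$ is a set of $q$ pairwise compatible vertices. By Lemma A.3, $\xi=\theta\sum_{\pi\in I}a_\pi$ is attainable. We have $a_\pi^\top\xi\in[0.9\theta,1.1\theta]$ for $\pi\in I$, and $a_\pi^\top\xi\le0.1\theta$ otherwise. All $E$ pair instances and the $q$ instances of $I$ therefore have score at most $-0.1\theta$ at $(1,\xi)$. Passing to $\hat\beta$ changes each score by less than $0.05\theta$. Thus $\mathrm{WrVaEr}\ge(E+q)/n'$.

Now suppose that no such set exists. For an incompatible pair,

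$$
(z'_\pi+z'_{\pi'}+z'_{\pi\pi'})^\top\hat\beta=0.3\theta\hat\beta_1\ge0.29\theta.
$$

Since $c\lambda\epsilon R_0\le0.04\theta$ and the three norms sum to at most $7$, these instances cannot all be counted by $N_{\epsilon R_0}(\beta_w)$. If the counted vertices form a set $I$ containing $E_I$ incompatible pairs, the total count is at most $|I|+E-E_I$. Deleting one vertex per such pair leaves a compatible set, so $|I|-E_I\le q-1$. Hence $\mathrm{WrVaEr}_{\epsilon R_0}\le(E+q-1)/n'$.

**SVM: a norm problem.** Take $\tau=q^{-4}$. For each of the $r=\binom q2$ pairs $e$ of groups, let $A_e$ consist of $0$ and the vectors $a_\pi+a_{\pi'}$, for compatible vertices from those two groups. Define

$$
\Phi(x)=\sum_e\max_{c\in A_e}c^\top x,\qquad
\Lambda=\max_{\|x\|\le1}\Phi(x)=\max_{c_e\in A_e}\Big\|\sum_ec_e\Big\|.
$$

Write $\sum_ec_e=\sum_\pi n_\pi a_\pi$, where $n_\pi$ counts the occurrences of $\pi$. In each group these counts sum to at most $q-1$. The squared norm therefore differs from $\sum_\pi n_\pi^2$ by at most $\tau q^4=1$.

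Put $H=q(q-1)^2$. A satisfiable formula gives $\Lambda^2\ge H-1$. For an unsatisfiable formula, every choice leaves some group with no count equal to $q-1$. That group contributes at most $(q-2)^2+1\le(q-1)^2-4$, so $\Lambda^2\le H-3$. The two resulting thresholds for $\Lambda$ differ by at least $q^{-2}$.

**SVM: the training set.** Parameters lie in $\mathbb R\times\mathbb R^D\times\mathbb R^r$. Put $\lambda=1/8$, $\kappa=q^{-4}$ and $m_0=DJ^2$. The training set consists of

- the blocks of Lemma A.3, with features $(0,s_i\iota_l,0)$;
- $m_0$ copies of the *anchor* $(1,0,0)$;
- $m_0/p^2$ copies of $(1,-\kappa c,\iota_e)$, for each $e$ and each nonzero $c\in A_e$.

Then $2m_0\le m\le3m_0$. A collection of $s$ copies has total weight at least $s-\sqrt s$. So for every $w\in\mathcal W$, the anchors have normalized weight at least $1/4$, and each type $(e,c)$ has normalized weight at least $1/(4p^2)$.

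Let $y=\xi(w)/\lambda$, and let $(x,t)$ be the projection of $(y,0)$ onto the cone

$$
\{(x,t):t_e\ge\kappa c^\top x\ \text{ for all }e\text{ and nonzero }c\in A_e\}.
$$

Then $\|(x,t)\|\le\|y\|\le1/(20p^2)$. There are multipliers $\nu_{e,c}\ge0$, supported on tight constraints, with

$$
x=y-\kappa\sum_{e,c}\nu_{e,c}\,c,\qquad t_e=\sum_c\nu_{e,c}.
$$

In particular, $t_e=\kappa\max_{c\in A_e}c^\top x$.

We claim that $\beta_w=(1,x,t)$. At this point the block instances have margin below $1$, so they contribute $(0,\xi,0)$ to $\sum_iw_i\alpha_iz_i/\mathbf 1^\top w$. The anchors have margin $1$. Type $(e,c)$ has margin at least $1$, with equality when its constraint is tight. Give total dual mass $\lambda\nu_{e,c}$ to type $(e,c)$, and mass $\lambda(1-\sum_et_e)$ to the anchors. These masses are nonnegative and below the available weights. The contributions sum to $\lambda(1,x,t)$, which is the optimality condition.

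**SVM: the validation instance.** We have $t_e\le2\kappa\|y\|$, and hence $\|x-y\|\le4\kappa^2r\|y\|$. Since $\Phi$ is $2r$-Lipschitz,

$$
\Big|\sum_et_e/\kappa-\Phi(y)\Big|\le8\kappa^2r^2\|y\|\le2q^{-4}\|y\|.
$$

Put $\omega=\kappa\varrho/\lambda$. For fixed $q$ and large $p$, Lemma A.3 gives

$$
\Big|\max_w\sum_et_e/\omega-\Lambda\Big|\le3q^{-4}.
$$

Since $q^{-2}-6q^{-4}>q^{-2}/2$, there is a rational $\vartheta$, depending only on $q$, with the following property. This maximum exceeds $\vartheta$ for satisfiable formulas, and it is at most $\vartheta-1/(4q^2)$ for unsatisfiable ones.

Use the single validation instance $z'=(\vartheta\omega,0,-\mathbf 1_r)$, whose norm is at most $q$ for large $p$. A satisfiable formula gives $\mathrm{WrVaEr}=1$. Otherwise $z'^\top\beta_w\ge\omega/(4q^2)$ for all $w$. Finally, $B\le2$ and $m^{-1/2}\le\varrho\sqrt{3D}$ give $R_0\le9q^4\sqrt D\,\omega$. With $\epsilon=1/(40q^7\sqrt D)$, an unsatisfiable formula thus gives $\mathrm{WrVaEr}_{\epsilon R_0}=0$. ∎

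### B.4 Proof of Theorem 3.6

Rescale parameters by $B/\lambda$ and objectives by $B^2/\lambda$. We may then assume that $\lambda=1$, that $\|z_i\|\le1$, and that each $\ell_i$ is $1$-Lipschitz. Subtracting constants makes $\ell_i(0)=0$. Every trained parameter lies in $K=\mathrm{conv}\{\pm z_i:i\in[n]\}$.

Let $\mathcal F\subset[0,6]^n$ consist of the vectors with entries

$$
c_i=\big(\tau-\ell_i(z_i^\top\beta)+\ell_i(z_i^\top\beta')\big)_+,\qquad\beta,\beta'\in K,\ |\tau|\le4.
$$

Write $\|x\|_{\mathcal F}=\sup_{c\in\mathcal F}|c^\top x|$.

**Lemma B.1.** *Let $v,v^*$ be coresets of size $m$, and let $\theta\in(0,1]$. If $\|v-v^*\|_{\mathcal F}\le m\theta^2/8$, then every point of $\mathcal R(v)$ is within $2\sqrt\theta$ of $\mathcal R(v^*)$.*

*Proof.* For $\beta,\beta'\in K$, put

$$
\Delta_i=\ell_i(z_i^\top\beta)-\ell_i(z_i^\top\beta')+\tfrac12\|\beta\|^2-\tfrac12\|\beta'\|^2\in[-3,3].
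$$

Define $\Gamma_v(\beta,\beta')=\min_{w\in\mathcal W}\frac1m\sum_iv_iw_i\Delta_i$. Lagrange duality gives

$$
\Gamma_v=\sup_{t>0}\Big\{\frac1m\sum_iv_i\psi_t(\Delta_i)-\frac{tS^2}{2m}\Big\},\qquad
\psi_t(a)=\min_{w\ge0}\Big\{wa+\frac t2(w-1)^2\Big\}.
$$

Since $\psi_t$ is nondecreasing in $t$, restricting to $t\ge\theta$ loses at most $\theta S^2/(2m)\le\theta/8$.

For such $t$, the derivative $\psi_t'(a)=(1-a/t)_+$ is nonincreasing, and on $[-3,3]$ it lies in $[0,4/\theta]$. On this interval we can therefore write

$$
\psi_t(a)=\text{const}-\int(\tau-a)_+\,d\nu(\tau),
$$

where $\nu$ is a nonnegative measure on $[-3,3]$ of mass at most $4/\theta$. Each vector $((\tau-\Delta_i)_+)_i$ belongs to $\mathcal F$. The constant cancels between coresets of equal size. Hence

$$
\Gamma_{v^*}\le\Gamma_v+\frac\theta8+\frac4\theta\cdot\frac{\theta^2}8\le\Gamma_v+\theta.
$$

Now fix $\beta\in\mathcal R(v)$. Optimality gives $\Gamma_v(\beta,\beta')\le0$ for all $\beta'\in K$. The sum $\frac1m\sum_iv_i^*w_i\Delta_i$ is continuous, linear in $w$ and concave in $\beta'$, and both domains are compact and convex. By the minimax theorem, one $w\in\mathcal W$ makes it at most $\theta$ for every $\beta'\in K$. Take $\beta'=\beta^*_{v^*,w}$. Strong convexity and $v^{*\top}w\ge m/2$ give $\|\beta-\beta'\|^2/4\le\theta$. ∎

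**Sampling estimates.** Let $\varepsilon_l$ be independent uniform signs. For $1$-Lipschitz functions $\varphi_l$ vanishing at zero, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that

$$
\mathbb E\sup_{t}\Big|\sum_l\varepsilon_l\varphi_l(t_l)\Big|\le2\,\mathbb E\sup_t\Big|\sum_l\varepsilon_lt_l\Big|,
$$

where $t$ ranges over any bounded set. Apply it first to the positive part and then to the two losses. For any indices $i_1,\dots,i_s$, this gives

$$
\mathbb E\sup_{c\in\mathcal F}\Big|\sum_l\varepsilon_lc_{i_l}\Big|\le2(4+2+2)\sqrt s=16\sqrt s.
$$

Symmetrization has two consequences.

(a) For every coreset $v^*$, some sequence of $s$ indices has an empirical distribution $y$ with $\|my-v^*\|_{\mathcal F}\le32m/\sqrt s$. This holds in expectation for independent samples from $v^*/m$.

(b) Let $x\in[0,1]^n$ have sum $m$. Select each index independently with probability $x_i$, and then add or remove indices until exactly $m$ remain. The resulting coreset satisfies $\mathbb E\|v-x\|_{\mathcal F}\le38\sqrt m$. The independent selection contributes at most $32\sqrt m$. The correction changes at most $\sqrt m$ indices in expectation, each at cost at most $6$.

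**A finite set of tests.** By Maurey's sampling argument, every point of $K$ is within $s^{-1/2}$ of an average of $s$ vectors from $\{\pm z_i\}$: independent sampling gives mean squared error at most $1/s$. Restrict $\beta,\beta'$ to these averages, and restrict $\tau$ to a grid of spacing at most $s^{-1/2}$. We obtain $\mathcal F_0\subset\mathcal F$ of size $(2n)^{O(s)}$ that approximates $\mathcal F$ within $3/\sqrt s$ in the maximum norm. Thus, for coresets of size $m$,

$$
\|v-v^*\|_{\mathcal F}\le\|v-v^*\|_{\mathcal F_0}+6m/\sqrt s.\tag{5}
$$

**The algorithm.** Put $\theta=\epsilon^2/16$ and $s=\lceil(1168/\theta^2)^2\rceil=O(\epsilon^{-8})$. If $m\le s$, take all coresets as candidates. Otherwise, for each of the at most $n^s$ empirical distributions $y$, solve the linear feasibility problem

$$
x\in[0,1]^n,\qquad\mathbf 1^\top x=m,\qquad\|x-my\|_{\mathcal F_0}\le32m/\sqrt s.
$$

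If it is feasible, repeat the rounding in (b) until $\|v-x\|_{\mathcal F_0}\le76m/\sqrt s$, and keep $v$ as a candidate. Since $m>s$, Markov's inequality shows that each attempt succeeds with probability at least $1/2$.

Compute $\mathrm{UB}_T$ for every candidate, with $\zeta=0$ and $T=\lceil16/\epsilon^2\rceil$. Return a minimizer $\hat v$ and its value $U$. The expected cost is as stated, and $\mathrm{WrVaEr}(\hat v)\le U$ by Theorem 3.3.

**Correctness.** Fix any coreset $v^*$. If $m\le s$, it is itself a candidate. Otherwise, the linear program for the distribution in (a) is feasible, with $x=v^*$. By (5), the candidate it produces satisfies

$$
\|v-v^*\|_{\mathcal F}\le(76+32+32+6)\,m/\sqrt s\le m\theta^2/8.
$$

In either case, Lemma B.1 gives a candidate $v$ whose attainable set lies within $\epsilon/2$ of $\mathcal R(v^*)$. Since $R_0\le2$, Theorem 3.3 yields

$$
U\le\mathrm{UB}_T(v)\le\mathrm{WrVaEr}_{\epsilon/2}(v)\le\mathrm{WrVaEr}_\epsilon(v^*).
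$$

Undoing the scaling completes the proof. ∎

### B.5 Finite Precision

Theorem 3.5 counts bit operations, so we check that the tree tolerates rounding for the working examples with rational data. The following can be computed in time polynomial in $L$ and $\log(1/\delta)$:

- $\beta_u$ and $G_u$ to accuracy $\delta$;
- a rational point of $\mathcal W_v$ within $\delta$ of a given projection;
- approximations within $\delta$ of the eigenpairs of a positive semidefinite matrix that is within $\delta$ of $G_uG_u^\top$.

The first two follow from polynomial-time convex optimization (Grötschel et al., 1988). The SVM primal and dual are quadratic programs that can be solved exactly, and the logistic derivative is Lipschitz. The third is a backward-stable symmetric eigendecomposition.

Run the argument of Appendix B.1 with the exact eigenpairs of the nearby matrix. Choose $\delta$ so that rounding adds at most $\eta^2/(2T+1)$ to the squared distance at each step. Call a node at depth $j$ valid if

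$$
\|w-u\|^2\le\Big(b+\frac j{2T+1}\Big)\eta^2.
$$

Since $b+j\le2T$, we still have $\|d\|^2\le2T$. Since $t$ is an integer and $t\le\Delta<b+1$, we still have $t\le b$. The covering proof therefore goes through.

The remaining errors in the centers and radii are at most $2^{\mathrm{poly}(L)}\sqrt\delta$, and we add this amount to each radius. Taking $\log(1/\delta)$ polynomial in $L$ and $T$ makes the resulting bound $(2/\sqrt T)$-accurate. Its computation takes $169^T\mathrm{poly}(L,T)$ bit operations.
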